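\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\oo}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\mathrm{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsg}{\,\mathrm{d}\sigma}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\osc}{osc}
\begin{document}

\title{Shape Gradients for Navier--Stokes Flow in Lipschitz Domains\\ under Arbitrary Boundary Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We compute the first variation of a nondegenerate stationary Navier--Stokes flow, and of the tracking and vorticity cost functionals, when a bounded Lipschitz domain in two or three dimensions is replaced by arbitrary open sets that differ from it only within distance $O(t)$ of its boundary. Along a subsequence the variation is always given by a boundary formula. In it the normal velocity is replaced by a volume density and a self-adjoint operator on tangent fields, both depending only on the sets. For uniformly Lipschitz perturbations the operators that occur are exactly the bounded fields of symmetric matrices, and the classical Hadamard formula holds if and only if the perturbed boundary is asymptotically flat at scale $t$. In particular the classical shape gradients are valid on every Lipschitz domain and for continuous velocities. They fail on some domains of class $C^{0,\mu}$, for every $\mu<1$.\\[6pt]
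\textbf{Keywords.} shape optimization; shape derivative; Hadamard formula; Lipschitz domain; wall law; Navier--Stokes equations.\\[6pt]
\textbf{AMS subject classifications.} 35Q30, 49Q10, 49Q12, 76D55.

\section{Introduction}
We study how a stationary Navier--Stokes flow, and a cost attached to it, respond to a small change of the fluid domain. In design computations the domain is usually a polyhedron, and its update is no smoother than the mesh. It is therefore useful to know when the usual boundary formula for the shape gradient is correct, and what replaces it when it is not.

Gao, Ma and Zhuang \cite{gmz} consider a $C^2$ domain $\oo$ moved by a $C^2$ velocity field $V$, with force $f\in L^2$ and boundary velocity $g\in H^{5/2}$, in the small data regime. They characterize the shape derivative of the flow $y$ and obtain, for the tracking functional,
\begin{equation}\label{classical}
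\mathrm dJ_1(\oo;V)=\int_\G\Big(\frac12|y-y_d|^2+\alpha\,a\cdot b\Big)V\cdot n\dsg,\qquad a=\D(y-g)n,\quad b=\D v\,n,
\end{equation}
where $\alpha$ is the viscosity and $v$ the adjoint state. They give a similar formula for the vorticity functional $J_2$. On Lipschitz domains, smooth dependence on deformations that are small in $W^{1,\infty}$ is due to Bello, Fern\'andez-Cara, Lemoine and Simon \cite{bello}. There, and in later work such as \cite{garcke,laurain}, the passage from a volume expression to a boundary integral uses additional regularity.

Perturbations that are small only in the Hausdorff distance have mostly been studied for scalar equations; see Savar\'e and Schimperna \cite{ss} and Kozlov \cite{kozlov}. For Dirichlet eigenvalues of the Laplacian, Kozlov and Thim \cite{kt} prove Hadamard's formula in the $C^1$ class and show that it can fail for Lipschitz perturbations. For fluids the closest results are the wall laws for periodic \cite{apv,jm} or random stationary \cite{bg} roughness on a smooth wall. The role of such structure assumptions is examined in \cite{gm}, and boundary layers over unstructured John walls are constructed in \cite{hpz}. The anisotropy of ribbed walls goes back to \cite{lmp}.

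Here $\oo$ is any bounded Lipschitz domain, and $\oo_k$ are any open sets that differ from $\oo$ only within distance $O(t_k)$ of $\G$. Our main result (Theorems \ref{thm:compact}--\ref{thm:cost}) is that along a subsequence there are a function $h\in L^\infty(\G)$ and a bounded self-adjoint operator $M$ on square integrable tangent fields with the following property. For every viscosity, all data and every nondegenerate flow, the shape derivative exists, its boundary value is $-Ma$, and
\[
\lim_{k\to\infty}\frac{J_1(\oo_k)-J_1(\oo)}{t_k}=\int_\G\Big(\frac h2|y-y_d|^2+\alpha\,Ma\cdot b\Big)\dsg .
\]
A corresponding formula holds for $J_2$. We need only $f\in L^m$ and $g\in W^{2,m}$, where $m=2N/(N+1)<2$ and $N$ is the dimension. We then determine the structure of $M$.
\begin{itemize}
\item[(i)] Always $M\le h$. Equality holds if $\partial\oo_k$ is asymptotically flat at scale $t_k$, and for uniformly Lipschitz $\oo_k$ it holds only then. In particular \eqref{classical} is true on every Lipschitz domain, for continuous $V$.
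\item[(ii)] Under a weak condition on the inf-sup constants of $\oo_k$, the operator $M$ is a field of symmetric matrices. Every bounded field of this kind occurs. So for $N=3$ the first variation of the flow depends on three functions on $\G$, not on one.
\item[(iii)] The Lipschitz condition on $\oo$ cannot be replaced by any H\"older condition.
\end{itemize}
To our knowledge even \eqref{classical} had not been proved on general Lipschitz domains. The analytic input is the $L^2$ theory of the Stokes system of Fabes, Kenig and Verchota \cite{fkv}, in the form given by Mitrea and Wright \cite{mw}. The idea of describing an arbitrary small perturbation by a tensor obtained along a subsequence comes from the work of Capdeboscq and Vogelius \cite{cv} on interior inclusions.

Section \ref{sec2} describes the perturbations and the optimization problem. In Section \ref{sec3} we differentiate the Stokes solution operator, then the state, then the cost functionals. Section \ref{sec4} concerns the structure of $M$, and Section \ref{sec5} contains the two constructions that show sharpness.

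\section{Preliminaries and setting of the problem}\label{sec2}
\subsection{Perturbations of a Lipschitz domain}
Let $\oo\subset\R^N$, $N=2$ or $3$, be a bounded connected Lipschitz domain, with boundary $\G$, outer normal $n$ and surface measure $\sigma$. Put $\oo^c=\R^N\setminus\overline\oo$. Fix a smooth field $X$ with $|X|=1$ and $\nu:=X\cdot n\ge\nu_0>0$ on $\G$. For small $s_0$ the map $\Lambda(x,s)=x+sX(x)$ is bi-Lipschitz from $\G\times(-2s_0,2s_0)$ onto a neighbourhood of $\G$, and $\Lambda(x,s)\in\oo$ exactly when $s<0$ (see \cite{hmt}). We write $\Lambda^{-1}(z)=(Pz,s(z))$ and $U_r=\{|s|<r\}$. The \emph{fibres} $s\mapsto\Lambda(x,s)$ approach $\G$ nontangentially. For a.e.\ $x\in\G$, with $j$ the Jacobian of $\Lambda$,
\begin{gather}
j(x,s)=\nu(x)+O(s),\qquad \nabla s(\Lambda(x,s))=n(x)/\nu(x)+O(s),\label{jac}\\
(z-x)\cdot n(x)=\nu(x)s(z)+o(|z-x|)\quad\text{as }z\to x.\label{tangent}
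\end{gather}
The errors in \eqref{jac} are uniform in $x$. For continuous $\rho:\G\to(-s_0,s_0)$ let
\[
\oo[\rho]=(\oo\setminus U_{s_0})\cup\{z\in U_{s_0}:s(z)<\rho(Pz)\}.
\]

Fix a ball $B_0$ containing the closure of $\oo\cup U_{s_0}$. We write $\|\cdot\|$ and $\|\cdot\|_q$ for the norms of $L^2(B_0)$ and $L^q(B_0)$, and $\|\cdot\|_\G$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\G)$. The tangent fields in $L^2(\G)^N$ form the space $L^2_\tau$. For open $\omega\subset B_0$ put
\[
\V(\omega)=\{w\in H^1_0(\omega)^N:\dv w=0\}.
\]
Functions in $H^1_0(\omega)$ are extended by zero. Let $\beta(\omega)\le\infty$ be the least constant such that each $d\in L^2(\omega)$ of mean zero equals $\dv w$ for some $w\in H^1_0(\omega)^N$ with $\|\D w\|\le\beta(\omega)\|d\|$. By Bogovskii's theorem \cite{galdi}, $\beta(\oo)<\infty$.

A family of open sets is \emph{uniformly Lipschitz} if there are $r_0,K$ such that, in the ball of radius $r_0$ about any of its boundary points, each set coincides with a rotated subgraph of a $K$-Lipschitz function.

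\begin{lemma}\label{lem:graph}
There are $\eps_0,C>0$ with the following property. Let $\eps\le\eps_0$ and $0<\delta<\eps s_0$, and let $\rho$ be $\eps$-Lipschitz with $|\rho|\le\delta$. Define
\[
\theta(\Lambda(x,s))=(1-\eps|s|/\delta)\rho(x)X(x)\ \text{ in }U_{\delta/\eps},\qquad\theta=0\ \text{ elsewhere},\qquad T=I+\theta .
\]
Then $|\D\theta|\le C\eps\le\frac12$ and $T(\oo)=\oo[\rho]$. The map $w\mapsto\cof\D T:\D w$, from $H^1_0(\oo)^N$ to the functions of mean zero in $L^2(\oo)$, has a right inverse of norm at most $C$. The sets $\oo[\rho]$ are uniformly Lipschitz and $\beta(\oo[\rho])\le C$.
\end{lemma}
\begin{proof}
The bound on $\D\theta$ holds because $\Lambda$ is bi-Lipschitz. The map $T$ is increasing on each fibre and sends $s=0$ to $s=\rho$, so $T(\oo)=\oo[\rho]$. For small $\eps_0$ it sends the local graphs of $\G$ to graphs with comparable constants. The function $\cof\D T:\D w=\det\D T\,(\dv(w\circ T^{-1}))\circ T$ has mean zero, and the operator so defined is within $C\eps$ of $\dv$. A Neumann series gives the right inverse, and a change of variables bounds $\beta$.
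\end{proof}

A \textbf{perturbation} of $\oo$ is a sequence of open sets $\oo_k$ and numbers $t_k\searrow0$ such that, for some $R$,
\begin{equation}\label{pert}
\oo[-Rt_k]\subset\oo_k\subset\oo[Rt_k].
\end{equation}
Equivalently, $\oo_k\triangle\oo$ lies within distance $O(t_k)$ of $\G$. No regularity or connectedness of $\oo_k$ is assumed. The displaced volume per unit area,
\[
h_k(x)=\frac1{t_k}\int_{-s_0}^{s_0}(1_{\oo_k}-1_\oo)(\Lambda(x,s))\,j(x,s)\,\mathrm ds,
\]
is bounded in $L^\infty(\G)$. If $h_k\to h$ weakly-$*$, then
\begin{equation}\label{volume}
\frac1{t_k}\Big(\int_{\oo_k}\varphi-\int_\oo\varphi\Big)\longrightarrow\int_\G h\varphi\dsg\qquad\text{for all }\varphi\in W^{1,1}(B_0),
\end{equation}
since the left side differs from $\int_\G h_k\varphi\dsg$ by at most $C\int_{U_{Rt_k}}|\nabla\varphi|$. We call the perturbation \textbf{flat} if, for every $L>0$,
\[
\osc_k(x,L):=t_k^{-1}\sup\{(z-z')\cdot n(x):z,z'\in\partial\oo_k\cap B(x,Lt_k)\}
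\]
tends to zero in measure on $\G$. Here $\sup\emptyset=0$.

\subsection{The shape optimization problem}
Put $m=2N/(N+1)$ and $m'=2N/(N-1)$. On $B_0$ we have $W^{1,m}\subset L^{m'}$ and $H^1\subset L^{2N}$, and the embedding $H^1\subset L^{m'}$ is compact. Multiplication maps $L^2\times L^{2N}$ into $L^m$, and $L^{m'}\times L^{2N}$ into $L^2$. The data are
\[
\alpha>0,\qquad f\in L^m(B_0)^N,\qquad g\in W^{2,m}(B_0)^N\text{ with }\dv g=0,\qquad y_d\in W^{1,m}(B_0)^N .
\]
A \emph{state} in $\omega$ is a weak solution $y\in g+\V(\omega)$, with test space $\V(\omega)$, of
\begin{equation}\label{ns}
-\alpha\Delta y+\D y\,y+\nabla p=f,\quad\dv y=0\quad\text{in }\omega,\qquad y=g\quad\text{on }\partial\omega .
\end{equation}
Thus $y=g$ in $B_0\setminus\omega$. The cost functionals are
\[
J_1(\omega)=\frac12\int_\omega|y-y_d|^2,\qquad J_2(\omega)=\frac\alpha2\int_\omega|\curl y|^2 .
\]
A state $y$ in $\oo$ is \textbf{nondegenerate} if the operator $w\mapsto-\alpha\Delta w+\D w\,y+\D y\,w$ from $\V(\oo)$ to its dual is injective. By the Fredholm alternative it is then an isomorphism. This holds for small data, where the operator is coercive. It is exactly the condition under which the adjoint system for $J_1$ is solvable for every $y_d$.

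For $F\in H^{-1}(B_0)^N$ let $S_\omega F\in\V(\omega)$ be the Stokes flow with unit viscosity and force $F$, that is, the maximizer in
\[
\E(\omega)=\max_{w\in\V(\omega)}\Big(2\int F\cdot w-\|\D w\|^2\Big)=\int F\cdot S_\omega F=\|\D S_\omega F\|^2 .
\]
The operator $S_\omega$ is symmetric, and $\E$ increases with $\omega$. We write $S=S_\oo$ and $S_k=S_{\oo_k}$. We shall use the following known result, in which ${}^*$ denotes the nontangential maximal function.

\begin{theorem}[\cite{fkv}; \cite{mw} for $N=2$ and arbitrary topology]\label{thm:fkv}
Let $\xi\in L^2(\G)^N$ have zero flux through each component of $\G$. The homogeneous Stokes system in $\oo$ has a unique solution $w=\mathcal H\xi$ with $w^*\in L^2(\G)$ and nontangential limit $\xi$, and $\|w^*\|_\G\le C\|\xi\|_\G$. If $\xi\in H^1(\G)^N$, then $w$ is the usual $H^1$ solution. In that case $\D w$ and the suitably normalized pressure $\pi$ have nontangential limits a.e., and $\|(\D w)^*\|_\G+\|\pi^*\|_\G\le C\|\xi\|_{H^1(\G)}$.
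\end{theorem}

\section{Derivatives of the state and of the costs}\label{sec3}
\subsection{The wall shear}
\begin{lemma}\label{lem:shear}
Let $F\in L^m(B_0)^N$ and $u=SF$. For a suitable choice of the pressure $\pi$, the function
\[
u^\#(x)=\sup_{-s_0<s<0}(|\D u|+|\pi|)(\Lambda(x,s))
\]
satisfies $\|u^\#\|_\G\le C\|F\|_m$. Along a.e.\ fibre, $\pi$ has a limit on $\G$ and $\D u$ has a limit of the form $a\otimes n$, with $a\in L^2_\tau$. For $w\in H^1(\oo)^N$,
\begin{equation}\label{green}
\int_\oo(\D u-\pi I):\D w=\int_\oo F\cdot w+\langle a-\pi n,w\rangle .
\end{equation}
The bounded operator $\gamma:L^m\to L^2_\tau$, $\gamma F=a$, has dense range. Its adjoint is $\gamma'\xi=-\mathcal H\xi$, extended by zero.
\end{lemma}
\begin{proof}
The field $u_1=S_{B_0}F$ belongs to $W^{2,m}$ and its pressure to $W^{1,m}$, with norms at most $C\|F\|_m$ \cite{galdi}. Any $\varphi\in W^{1,m}(B_0)$ is continuous on a.e.\ fibre, and
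\[
\int_\G\sup_s|\varphi\circ\Lambda|^2\dsg\le C\int(|\varphi|^2+|\varphi||\nabla\varphi|)\le C\|\varphi\|_{W^{1,m}}^2 .
\]
In particular $u_1|_\G\in H^1(\G)^N$. Since $u=u_1-\mathcal H(u_1|_\G)$ in $\oo$, Theorem \ref{thm:fkv} gives the bound on $u^\#$ and the existence of the limits.

Suppose that a field $Z$ and its divergence are integrable in $\oo$, and that $Z$ has limits along a.e.\ fibre and an integrable fibrewise supremum. Then
\begin{equation}\label{gauss}
\int_\oo\dv Z=\int_\G Z\cdot n\dsg .
\end{equation}
To see this, test $\dv Z$ with a cutoff that falls linearly from $1$ to $0$ between $s=-2r$ and $s=-r$. Then let $r\to0$, using \eqref{jac} and dominated convergence.

Take $Z=\varphi(\partial_ju_i\,e_l-\partial_lu_i\,e_j)$ with $\varphi$ smooth. The left side of \eqref{gauss} vanishes because $u\in H^1_0$. Hence $n_l\partial_ju_i=n_j\partial_lu_i$ on $\G$, that is, $\D u=a\otimes n$. Taking the trace of this matrix gives $a\cdot n=0$. The choice $Z=(\D u-\pi I)^Tw$ gives \eqref{green} for smooth $w$, and the general case follows by density.

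For $\xi\in H^1(\G)^N$ with zero fluxes and $F\in L^2$, put $w=\mathcal H\xi$ in \eqref{green}. This gives $\int_\oo F\cdot\mathcal H\xi=-\langle a-\pi n,\xi\rangle$. By approximation the identity holds for $\xi\in L^2_\tau$. Thus $\gamma'=-\mathcal H$, which is injective, and so $\gamma$ has dense range.
\end{proof}

Fix a smooth $\eta:\R\to[0,1]$, equal to $1$ on $(-\infty,-3]$ and to $0$ on $[-2,\infty)$. Let $\eta_r=\eta(s/r)$, extended by $1$ inside and $0$ outside, and put $\vartheta(\tau)=(\tau\eta(\tau))'$ and $A=(a\otimes n)\circ P$. On a.e.\ fibre, $|u|\le|s|u^\#$ and $u=s\nu a+o(s)$ as $s\nearrow0$. Therefore
\begin{equation}\label{cut0}
\|\D(\eta_ru-u)\|\le Cr^{1/2}\|F\|_m ,
\end{equation}
and by \eqref{jac} and dominated convergence,
\begin{equation}\label{cut}
\|\D u-A\|_{L^2(\oo\cap U_r)}+\|\D(\eta_ru)-\vartheta(s/r)A\|_{L^2(U_{3r})}=o(r^{1/2}).
\end{equation}
We also note that for $w\in H^1_0(\oo[r])$,
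\begin{equation}\label{layer}
r^{-1}\|w\|_{L^2(\oo^c)}+r^{-1/2}\|w\|_\G+r^{-1/2}\|w\|_{L^{m'}(\oo^c)}\le C\|\D w\|_{L^2(\oo^c)} .
\end{equation}
The first two terms are estimated by integration along fibres. For the third, apply the embedding $W^{1,1}\subset L^{N/(N-1)}$ on $B_0\cap\oo^c$ to $|w|^2$.

\subsection{Derivative of the Stokes operator}
\begin{lemma}\label{lem:lip}
If $r$ is small and $\omega$ is open with $\oo[-r]\subset\omega\subset\oo[r]$, then
\[
\|\D(S_\omega-S)F\|\le Cr^{1/2}\|F\|_m,\qquad\|(S_\omega-S)F\|_{m'}\le Cr\|F\|_m .
\]
\end{lemma}
\begin{proof}
Let $\|F\|_m=1$. By \eqref{green}, $\E(\omega)-\E(\oo)$ is the maximum over $\V(\omega)$ of
\[
\Phi(w)=2\int_{\oo^c}F\cdot w-2\langle a-\pi n,w\rangle-\|\D(w-u)\|^2 ,
\]
attained at $S_\omega F$. By \eqref{layer}, $\Phi(w)\le Cr^{1/2}\|\D(w-u)\|-\|\D(w-u)\|^2$. Now remove the divergence of $\eta_ru$ in $\oo[-r]$. By Lemma \ref{lem:graph} and \eqref{cut0} this gives $w_0\in\V(\oo[-r])$ with $\Phi(w_0)=-\|\D(w_0-u)\|^2\ge-Cr$. The two bounds give the first inequality, and also $|\int F\cdot(S_\omega-S)F|\le Cr$. Polarization gives the second.
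\end{proof}

\begin{lemma}\label{lem:rellich}
Let $\rho,\eps,\delta$ be as in Lemma \ref{lem:graph}, with $\eps_0$ small enough. If $F$ is smooth and vanishes on $U_{\delta/\eps}$, then
\[
\Big|\E(\oo[\rho])-\E(\oo)-\int_\G\nu\rho|a|^2\dsg\Big|\le C\eps\delta\|F\|_m^2 .
\]
\end{lemma}
\begin{proof}
Put $\mathsf A=\det\D T\,\D T^{-1}\D T^{-T}$ and $\mathsf B=\cof\D T$. Since $T=I$ outside $U_{\delta/\eps}$, the energy $\E(\oo[\rho])$ is the maximum of $\int_\oo(2F\cdot w-\D w\,\mathsf A:\D w)$ over those $w\in H^1_0(\oo)^N$ with $\mathsf B:\D w=0$. Write $w=u+z$. Using \eqref{green} and $\dv w=-(\mathsf B-I):\D w$, we find that this integral minus $\E(\oo)$ equals
\begin{equation}\label{expand}
-\|\D z\|^2+\int_\oo\big[2\pi(\mathsf B-I):\D w-\D w(\mathsf A-I):\D w\big].
\end{equation}
Up to $O(|\D\theta|^2)$ we have $\mathsf B-I=(\dv\theta)I-\D\theta^T$ and $\mathsf A-I=(\dv\theta)I-\D\theta-\D\theta^T$. So \eqref{expand} equals
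\[
\int_\oo\mathsf E:\D\theta-\|\D z\|^2+O\big(\mu^2+\mu\|\D z\|+\eps\|\D z\|^2\big),
\]
where
\[
\mathsf E=2\D u^T\D u-|\D u|^2I-2\pi\D u^T,\qquad
\mu^2=\int_\oo|\D\theta|^2(|\D u|^2+\pi^2)\le C\eps\delta\|u^\#\|_\G^2 .
\]
This is at most $\int\mathsf E:\D\theta+C\mu^2$. Since $\|\mathsf B:\D u\|\le C\mu$, Lemma \ref{lem:graph} provides an admissible $w$ with $\|\D z\|\le C\mu$. Hence the maximum of \eqref{expand} is $\int\mathsf E:\D\theta+O(\mu^2)$.

It remains to apply Rellich's identity. We have $\partial_j\mathsf E_{lj}=-2F\cdot\partial_lu=0$ in $\oo\cap U_{\delta/\eps}$, and $\mathsf En=|a|^2n$ on $\G$ because $a\cdot n=0$. So \eqref{gauss} with $Z=\mathsf E^T\theta$ gives $\int_\oo\mathsf E:\D\theta=\int_\G\nu\rho|a|^2\dsg$.
\end{proof}

\begin{theorem}\label{thm:compact}
Every perturbation has a subsequence for which there are $h\in L^\infty(\G)$ and a self-adjoint operator $M$ on $L^2_\tau$, of norm at most $R$, such that $h_k\to h$ weakly-$*$ and
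\begin{equation}\label{Q}
Q_kF:=\frac{S_kF-SF}{t_k}\rightharpoonup\gamma'M\gamma F\quad\text{in }L^{m'},\qquad\text{for all }F\in L^m(B_0)^N .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lip} the symmetric operators $Q_k:L^m\to L^{m'}$ are uniformly bounded. Pass to a subsequence such that $h_k$ converges weakly-$*$ and $Q_k\to Q$ in the weak operator topology. Let $F\in C_c^\infty(B_0\setminus\G)^N$. By monotonicity, $\E(\oo_k)$ lies between $\E(\oo[-Rt_k])$ and $\E(\oo[Rt_k])$. Apply Lemma \ref{lem:rellich} with $\rho=\pm Rt_k$ and $\delta=Rt_k$. Letting $k\to\infty$ and then $\eps\to0$, we get
\[
\Big|\int F\cdot QF\Big|\le R\|\gamma F\|_\G^2 .
\]
By density this holds for all $F\in L^m$. By polarization, $|\int\tilde F\cdot QF|\le R\|\gamma F\|_\G\|\gamma\tilde F\|_\G$. So $Q$ defines a bounded symmetric form on the range of $\gamma$, which is dense in $L^2_\tau$. Let $M$ be the operator that represents it.
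\end{proof}

A perturbation with these convergence properties will be called \textbf{convergent}, with \textbf{displacement} $(h,M)$. The pair is unique, and its definition does not involve $\alpha$, $f$, $g$ or $y_d$.

\subsection{Shape derivative}
The field $y=g+u$ is a state in $\omega$ if and only if $u=S_\omega\mathcal N(u)$, where
\[
\mathcal N(u)=\alpha^{-1}\big(f+\alpha\Delta g-\D(g+u)(g+u)\big).
\]
The map $\mathcal N:\V(B_0)\to L^m$ is a continuous quadratic polynomial. So a state in $\oo$ has a wall shear $a=\D(y-g)n=\gamma\mathcal N(u)\in L^2_\tau$.

\begin{theorem}\label{thm:state}
Let $y$ be a nondegenerate state in $\oo$. There is an $H^1$ neighbourhood of $y$ in which, for small $r$, every open set $\omega$ with $\oo[-r]\subset\omega\subset\oo[r]$ has exactly one state $y_\omega$. Moreover $\|\D(y_\omega-y)\|\le Cr^{1/2}$.

For a convergent perturbation, $(y_{\oo_k}-y)/t_k$ converges weakly in $L^{m'}(B_0)$, and strongly in $L^q(B_0)$ for all $q<m'$. The limit $y'$ vanishes outside $\oo$ and solves
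\begin{equation}\label{shape}
\left\{\begin{array}{ll}
-\alpha\Delta y'+\dv(y'\otimes y+y\otimes y')+\nabla p'=0,\quad\dv y'=0&\text{in }\oo,\\
y'=-Ma&\text{on }\G .
\end{array}\right.
\end{equation}
The boundary condition means that $y'+\mathcal H(Ma)\in\V(\oo)$, and in this sense the solution is unique.
\end{theorem}
\begin{proof}
The operator $I-S\mathcal N'(u)$ on $\V(B_0)$ is a compact perturbation of the identity. It is injective by nondegeneracy, hence invertible. Apply the implicit function theorem to $w=\mathsf S\mathcal N(w)$, with the operator $\mathsf S\in\mathcal L(L^m,\V(B_0))$ as parameter. With Lemma \ref{lem:lip} this proves the first part.

Write $y_k=y_{\oo_k}=g+u_k$, $F_k=\mathcal N(u_k)$, $F=\mathcal N(u)$ and $z_k=(y_k-y)/t_k$. Then $F_k\to F$ in $L^m$, so
\begin{equation}\label{Qk}
Q_kF_k\rightharpoonup\gamma'Ma\quad\text{in }L^{m'} .
\end{equation}
The field $Q_kF_k$ solves the homogeneous Stokes system in $\oo[-Rt_k]$ and vanishes outside $\oo[Rt_k]$. Hence it converges locally uniformly off $\G$, and so strongly in $L^q$ for $q<m'$.

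Subtracting the equations for $u_k$ and $u$ gives
\[
z_k=Q_kF_k+\mathcal K_kz_k,\qquad\mathcal K_kw=-\alpha^{-1}S\dv(w\otimes y_k+y\otimes w).
\]
Define $\mathcal K$ in the same way, with $y$ in place of $y_k$. Since $y_k\to y$ in $L^{2N}$, we have $\mathcal K_k\to\mathcal K$ in the norm of $\mathcal L(L^{m'},\V(\oo))$. In particular $\mathcal K$ is compact on $L^{m'}$. Its fixed points lie in $\V(\oo)$, so they vanish by nondegeneracy, and $I-\mathcal K$ is invertible on $L^{m'}$. It follows that $z_k\rightharpoonup y'$ in $L^{m'}$, where
\begin{equation}\label{fixed}
y'-\mathcal Ky'=\gamma'Ma=-\mathcal H(Ma).
\end{equation}
This equation is equivalent to \eqref{shape}. Finally $\mathcal K_kz_k$ converges strongly in $L^{m'}$, so $z_k$ converges strongly in $L^q$.
\end{proof}

\subsection{Adjoint states and variations of the cost functionals}
From now on $J_i(\omega)$ is evaluated at $y_\omega$. Put $\Psi_1=y-y_d$ and $\Psi_2=f-\D y\,y$. Both belong to $L^m$, and in $\oo$ the field $\Psi_2$ differs from $-\alpha\Delta y$ by a gradient. By nondegeneracy there is a unique $v_i\in\V(\oo)$ with
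\begin{equation}\label{adjoint}
-\alpha\Delta v_i-\D v_i\,y+\D y^Tv_i+\nabla q_i=\Psi_i\quad\text{in }\oo .
\end{equation}
These are the adjoint states of \cite{gmz}. Since $\D y^Tv_i+\D v_i^Ty$ is a gradient,
\begin{equation}\label{H}
v_i=SH_i,\qquad\alpha H_i=\Psi_i+(\D v_i+\D v_i^T)y\in L^m .
\end{equation}
Thus $b_i=\D v_i\,n=\gamma H_i\in L^2_\tau$ is well defined, and it depends continuously on $\Psi_i\in L^m$. We can now state the main theorem.

\begin{theorem}\label{thm:cost}
Let $\oo$ be a bounded Lipschitz domain and $(\oo_k,t_k)$ a convergent perturbation with displacement $(h,M)$. For all data as in Section \ref{sec2} and every nondegenerate state,
\begin{align}
\lim_{k\to\infty}\frac{J_1(\oo_k)-J_1(\oo)}{t_k}&=\int_\G\Big[\frac h2|g-y_d|^2+\alpha\,Ma\cdot b_1\Big]\dsg,\label{dJ1}\\
\lim_{k\to\infty}\frac{J_2(\oo_k)-J_2(\oo)}{t_k}&=\alpha\int_\G\Big[\frac h2|\curl g|^2+Ma\cdot\Big(b_2-\frac a2\Big)\Big]\dsg .\label{dJ2}
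\end{align}
\end{theorem}
\begin{proof}
By the definition of $\mathcal K$,
\[
\alpha\int H_i\cdot\mathcal Ky'=\alpha\int\D v_i:\D\mathcal Ky'=\int(\D v_i+\D v_i^T)y\cdot y' .
\]
Together with \eqref{H} and \eqref{fixed} this yields
\begin{equation}\label{dual}
\int\Psi_i\cdot y'=\alpha\int H_i\cdot(y'-\mathcal Ky')=\alpha\langle Ma,b_i\rangle .
\end{equation}
Since $u_k\in\V(\oo_k)$, we have
\begin{align*}
J_1(\oo_k)&=\frac12\int_{\oo_k}|g-y_d|^2+\int_{B_0}\Big[(g-y_d)\cdot u_k+\frac12|u_k|^2\Big],\\
J_2(\oo_k)&=\frac\alpha2\int_{\oo_k}|\curl g|^2-\alpha\int_{B_0}\Delta g\cdot u_k+\frac\alpha2\|\D u_k\|^2 .
\end{align*}
The first integrand in each line belongs to $W^{1,1}$, so \eqref{volume} applies to it. The rest of $J_1$ has derivative $\int\Psi_1\cdot y'$, and \eqref{dJ1} follows from \eqref{dual}.

For $J_2$, the symmetry of $S$ and \eqref{Qk} give
\[
\frac{\|\D u_k\|^2-\|\D u\|^2}{t_k}=\int(F_k+F)\cdot z_k-\int F\cdot Q_kF_k\longrightarrow2\int F\cdot y'-\langle Ma,a\rangle .
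\]
As $\alpha(F-\Delta g)=\Psi_2$, formula \eqref{dJ2} also follows from \eqref{dual}.
\end{proof}

\section{Structure of the displacement}\label{sec4}
In this section $(\oo_k,t_k)$ is a convergent perturbation with displacement $(h,M)$. We often write $t$ for $t_k$.

\subsection{Flat perturbations and the classical shape gradients}
\begin{theorem}\label{thm:flat}
If the perturbation is flat, then $M$ is multiplication by $h$.
\end{theorem}
\begin{proof}
Fix $\eps\le\eps_0$ and define $\eps$-Lipschitz functions on $\G$ by
\[
\rho_k^-(x)=\min_{z\in\partial\oo_k}\big(s(z)+\eps|x-Pz|\big),\qquad
\rho_k^+(x)=\max_{z\in\partial\oo_k}\big(s(z)-\eps|x-Pz|\big).
\]
Every fibre meets $\partial\oo_k$, and does so only between the heights $\rho_k^-$ and $\rho_k^+$. Hence $-Rt\le\rho_k^-\le\rho_k^+\le Rt$ and
\[
\oo[\rho_k^-]\subset\oo_k\subset\oo[\rho_k^+].
\]
The extremal points $z^\pm$ satisfy $|x-Pz^\pm|\le2Rt/\eps$, and $\rho_k^+(x)-\rho_k^-(x)\le s(z^+)-s(z^-)$. By flatness and \eqref{tangent}, $(\rho_k^+-\rho_k^-)/t\to0$ in measure. Up to $O(t)$, the function $h_k$ lies between $\nu\rho_k^-/t$ and $\nu\rho_k^+/t$. So both of these converge weakly-$*$ to $h$.

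For $F\in C_c^\infty(B_0\setminus\G)^N$, monotonicity of $\E$ and Lemma \ref{lem:rellich} now give
\[
|\langle(M-h)\gamma F,\gamma F\rangle|\le CR\eps\|F\|_m^2 .
\]
Let $\eps\to0$ and use the density of these fields $\gamma F$ in $L^2_\tau$.
\end{proof}

\begin{corollary}\label{cor}
Let $y$ be a nondegenerate state in the Lipschitz domain $\oo$. The fields
\begin{align*}
\nabla J_1&=\Big[\frac12|y-y_d|^2+\alpha\,a\cdot b_1\Big]n,\\
\nabla J_2&=\alpha\Big[\frac12|\curl y|^2+a\cdot(b_2-\curl y\wedge n)\Big]n
\end{align*}
belong to $L^1(\G)^N$. For each $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{uniform}
\Big|J_i((I+\theta)\oo)-J_i(\oo)-\int_\G\nabla J_i\cdot\theta\dsg\Big|\le\eps t
\end{equation}
whenever $I+\theta$ is a homeomorphism of $\R^N$, $|\theta|\le t\le\delta$, and $|\theta(z)-\theta(z')|\le\delta t$ for $|z-z'|\le t$.
\end{corollary}
\begin{proof}
On $\G$ we have $y=g$ and $\curl y=\curl g+n\wedge a$. Hence
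\[
\tfrac12|\curl y|^2-a\cdot(\curl y\wedge n)=\tfrac12|\curl g|^2-\tfrac12|a|^2 .
\]
So the fields are integrable, and for $M=h$ the right sides of \eqref{dJ1} and \eqref{dJ2} equal $\int_\G h\,\nabla J_i\cdot n\dsg$.

Suppose that \eqref{uniform} fails for a sequence $(\theta_k,t_k)$ with $\delta_k\to0$. The sets $\oo_k=(I+\theta_k)\oo$ form a perturbation, which we may take to be convergent. Let $\G$ have a tangent plane at $x$. Any $z\in\partial\oo_k\cap B(x,Lt)$ has the form $x'+\theta_k(x')$, with $x'\in\G$ and $|x'-x|\le(L+1)t$. Therefore $(z-x)\cdot n(x)=\theta_k(x)\cdot n(x)+o(t)$, uniformly in $z$. So the perturbation is flat, and by \eqref{tangent}, $h_k-\theta_k\cdot n/t\to0$ a.e. Theorems \ref{thm:cost} and \ref{thm:flat} give a contradiction.
\end{proof}

\begin{rem}\rm
In particular $\mathrm dJ_i(\oo;V)=\int_\G\nabla J_i\cdot V\dsg$ for any homeomorphisms $T_t$ such that $(T_t-I)/t$ converges uniformly to a continuous field $V$ of compact support. In that case \eqref{shape} holds with $M=V\cdot n$. This contains the shape derivative and the two gradient formulas of \cite{gmz}. Also, as $\theta\to0$ in $W^{1,\infty}$, the remainder in \eqref{uniform} is $o(\|\theta\|_{L^\infty})$, whereas Fr\'echet differentiability gives only $o(\|\theta\|_{W^{1,\infty}})$.
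\end{rem}

\subsection{The boundary layer energy and necessity of flatness}
Let $F\in L^m$, $u=SF$, $u_k=S_kF$ and $a=\gamma F$. Put $\tilde A=\D u$ in $\oo$ and $\tilde A=A$ in $U_{s_0}\setminus\oo$, and define
\[
\Sigma_k=\D u_k-1_{\oo_k}\tilde A .
\]

\begin{lemma}\label{lem:defect}
If $w_k\in\V(\oo_k)$ and $\|\D w_k\|_{L^2(\oo^c)}=O(t^{1/2})$, then
\begin{equation}\label{orth}
\int\Sigma_k:\D w_k=o(t).
\end{equation}
Moreover
\begin{equation}\label{defect}
t^{-1}\|\Sigma_k\|^2\longrightarrow\langle(h-M)a,a\rangle .
\end{equation}
Consequently $M\le h$.
\end{lemma}
\begin{proof}
Let $G=a\otimes n-\pi I$ on $\G$. The equation for $u_k$, \eqref{green} and $\dv w_k=0$ give
\[
\int\Sigma_k:\D w_k=\int_{\oo^c}F\cdot w_k-\Big[\langle Gn,w_k\rangle+\int_{\oo^c}(G\circ P):\D w_k\Big].
\]
By \eqref{layer} the first term is bounded by $Ct\|F\|_{L^m(U_{Rt})}=o(t)$. For any matrix field $G\in L^2(\G)$ the bracket is bounded by $Ct\|G\|_\G$. For Lipschitz $G$ it equals $-\int_{\oo^c}\dv(G\circ P)\cdot w_k=O(t^2)$. By density it is $o(t)$ for every $G$, which proves \eqref{orth}.

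By Lemma \ref{lem:lip} we may take $w_k=u_k$. This gives $\int_{\oo_k}\tilde A:\D u_k=\E(\oo_k)+o(t)$, and so
\[
\|\Sigma_k\|^2=\int_{\oo_k}|\tilde A|^2-\E(\oo_k)+o(t).
\]
By \eqref{cut}, $\int_{\oo_k}|\tilde A|^2=\E(\oo)+t\langle h_ka,a\rangle+o(t)$. Now \eqref{defect} follows from \eqref{Q}.
\end{proof}

\begin{theorem}\label{thm:iff}
If the sets $\oo_k$ are uniformly Lipschitz, the following are equivalent:
\begin{itemize}
\item[(a)] the perturbation is flat;
\item[(b)] $M=h$;
\item[(c)] the limit \eqref{dJ1} is given by the classical formula \eqref{classical}, with $h$ in place of $V\cdot n$, for all data and all nondegenerate states.
\end{itemize}
\end{theorem}
\begin{proof}
We know that (a) implies (b) and that (b) implies (c).

Assume (c), and let $u=SF$. Take $g=0$ and $f=\alpha F+\D u\,u$. Then $u$ is a state, and it is nondegenerate for large $\alpha$. By \eqref{dJ1}, $\langle(h-M)a,b_1\rangle=0$ for all $y_d\in W^{1,m}$, hence by continuity for all $y_d\in L^m$. For $y_d=u-\alpha F+(\D u+\D u^T)u$, formula \eqref{H} shows that $v_1=u$ and $b_1=a$. The fields $a$ are dense, so (b) holds.

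Assume (b). By \eqref{defect} and \eqref{cut}, $\|\D u_k-1_{\oo_k}A\|^2_{L^2(U_{Lt})}=o(t)$ for every $L$. Fubini's theorem and the Lebesgue point theorem for $a\otimes n$ then show that
\begin{equation}\label{blow}
t^{-N}\int_{B(x,Lt)}|\D u_k-1_{\oo_k}\,a(x)\otimes n(x)|^2\longrightarrow0\quad\text{in measure on }\G .
\end{equation}
Choose countably many $F$ whose shears are dense in $L^2_\tau$. At a.e.\ $x$ one of these shears is nonzero. Any subsequence has a further subsequence along which \eqref{blow} holds at a.e.\ $x$, for all these $F$ and all $L$. It suffices to show that $\osc_k(x,L)\to0$ at such a point.

Choose $F$ with $a(x)\ne0$, and put $Y_k=(\oo_k-x)/t$. The boundary of $Y_k$ meets $\overline{B(0,R)}$. By the Arzel\`a--Ascoli theorem, any subsequence has a further one along which $Y_k$ and $\partial Y_k$ converge locally to a rotated entire Lipschitz subgraph $Y$ and its boundary. By \eqref{blow}, $1_Y\,a(x)\otimes n(x)$ is an $L^2_{\rm loc}$ limit of gradients, so its rows are curl free. Thus $\partial_\tau1_Y=0$ for all $\tau\perp n(x)$, and $\partial Y$ is a union of hyperplanes orthogonal to $n(x)$. As $\partial Y$ is connected and has no interior, it is a single hyperplane. Hence $\osc_k(x,L)\to0$.
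\end{proof}

\subsection{Locality}
The divergence constraint could in principle couple distant parts of $\G$. The next theorem excludes this under a weak condition. The condition holds for uniformly Lipschitz perturbations and for uniformly John ones, since $\beta(\oo_k)$ is then bounded \cite{adm}.

\begin{theorem}\label{thm:local}
If $t_k\beta(\oo_k)\to0$, then $(M\xi)(x)=M(x)\xi(x)$, where $M(x)$ is a bounded measurable field of symmetric linear maps of the tangent spaces.
\end{theorem}
\begin{proof}
Let $r=Rt$ and $w_k=u_k-\eta_ru\in H^1_0(\oo_k)^N$. By Lemma \ref{lem:lip}, \eqref{cut0} and Poincar\'e's inequality along fibres,
\[
\|\D w_k\|=O(t^{1/2}),\qquad\|w_k\|=O(t),\qquad\|w_k\|_{L^2(U_r)}=O(t^{3/2}).
\]
We have $\D w_k=\Sigma_k+\Theta_k$, where by \eqref{cut}
\begin{equation}\label{Theta}
\Theta_k:=1_{\oo_k}\tilde A-\D(\eta_ru)=1_{U_{3r}}\big(1_{\oo_k}-\vartheta(s/r)\big)A+o(t^{1/2})\quad\text{in }L^2 .
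\end{equation}
Since $A$ and $\tilde A$ are trace free, it follows that $\|\dv(\eta_ru)\|=o(t^{1/2})$.

Let $\varphi$ be smooth with $0\le\varphi\le1$, and put
\[
d_k=\dv(\varphi^2w_k)=w_k\cdot\nabla\varphi^2-\varphi^2\dv(\eta_ru).
\]
Then $\|d_k\|=o(t^{1/2})$. Also $\|d_k\|_{L^2(U_r)}=O(t^{3/2})$, because $\eta_r=0$ on $U_r$. Fix $\chi\in C_c^\infty(\oo)$ of integral one, and put $d_k'=1_{U_r}d_k-\chi\int_{U_r}d_k$. Solve the divergence equation for $d_k'$ in $\oo_k$, and for $d_k-d_k'$ in $\oo[-r]$. We obtain $c_k\in H^1_0(\oo_k)^N$ with $\dv c_k=d_k$ and
\[
\|\D c_k\|\le\beta(\oo_k)\,O(t^{3/2})+o(t^{1/2})=o(t^{1/2}).
\]
Apply \eqref{orth} to $\varphi^2w_k-c_k$. Since $\|\Sigma_k\|=O(t^{1/2})$, this gives $\int\varphi^2\Sigma_k:(\Sigma_k+\Theta_k)=o(t)$. Therefore
\[
\limsup t^{-1}\|\varphi\Sigma_k\|^2\le\limsup t^{-1}\|\varphi\Theta_k\|^2\le C\|\varphi a\|_\G^2,
\]
with $C$ independent of $\varphi$ and $F$.

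Now polarize \eqref{defect} and split the integrand using $1=\varphi+(1-\varphi)$. For two shears $a,\tilde a$ we get
\[
|\langle(h-M)a,\tilde a\rangle|\le C\big(\|\varphi a\|_\G\|\tilde a\|_\G+\|a\|_\G\|(1-\varphi)\tilde a\|_\G\big).
\]
By approximation this holds for all $a,\tilde a\in L^2_\tau$, with $\varphi$ the indicator of any measurable subset of $\G$. So $\langle Ma,\tilde a\rangle=0$ whenever $a$ and $\tilde a$ are carried by disjoint sets. Hence $M$ commutes with multiplication by indicators, and so by bounded functions. For a measurable orthonormal tangent frame $(\tau_i)$, define $M(x)\tau_i(x)=(M\tau_i)(x)$. This field represents $M$, and it is bounded and symmetric because $M$ is.
\end{proof}

\section{Examples and sharpness}\label{sec5}
\subsection{Ribbed walls}
\begin{theorem}\label{thm:realize}
Let $M_0$ be a bounded measurable field of symmetric linear maps of the tangent spaces of $\G$. There is a uniformly Lipschitz convergent perturbation with $M=M_0$.
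\end{theorem}
\begin{proof}
We take $N=3$. For $N=2$ the same proof applies with $\lambda=0$ below. Tangential matrices are extended by zero on the normal.

\emph{Step 1: the cell problem.} This is the usual one for wall laws \cite{jm,lmp}. Fix a small $\eps>0$, depending only on $\oo$ and $X$. Given an orthonormal frame $(e_1,e_2,e_3)$, $c\in\R$ and $\lambda\ge0$, let
\[
Y=\{\zeta:\zeta_3<c+\eps\lambda\sin(\zeta_1/\lambda)\},
\]
which is a half-space if $\lambda=0$. For $H(\zeta_1,\zeta_3)$ periodic in $\zeta_1$, let $[H]$ be the mean in $\zeta_1$ of $\int H\,\mathrm d\zeta_3$. For a unit vector $e\perp e_3$, let $W(\zeta_1,\zeta_3)$ minimize $[|\Sigma|^2]$, where
\[
\Sigma=1_Y(\D W-e\otimes e_3),
\]
among periodic divergence free fields that vanish outside $Y$. The minimizer solves the Stokes system in $Y$ with a periodic pressure $\Pi$. By boundary regularity, Fourier series in $\zeta_1$ and scaling, we may normalize $\Pi$ so that
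\begin{equation}\label{cell}
|\Sigma|+|\Pi|\le C\exp(-|\zeta_3|/C),\qquad|W-\zeta_3e|\le C\qquad\text{in }Y,
\end{equation}
uniformly for bounded $c$ and $\lambda$. We put $\Pi=0$ outside $Y$.

The component $W_2$ decouples from $(W_1,W_3)$, so
\[
[|\Sigma|^2]=\lambda\big(\ell_1(e\cdot e_1)^2+\ell_2(e\cdot e_2)^2\big).
\]
Here, for $\lambda=1$, the number $\ell_2$ is the minimum of $[1_Y|\nabla w-e_3|^2]$ over scalar $w$. The number $\ell_1$ is the minimum of $[1_Y(|\nabla W_1-e_3|^2+|\nabla W_3|^2)]$ subject to $\partial_1W_1+\partial_3W_3=0$. Thus $\ell_1\ge\ell_2$. Equality would force $W_3=0$, $\partial_1W_1=0$ and $\Delta W_1=0$. Then $\nabla W_1=e_3$ in $Y$, which is incompatible with $W_1=0$ on $\partial Y$. So $\ell_1>\ell_2$. By choosing $e_1$, $c$ and $\lambda$ we can therefore make $e\mapsto c-[|\Sigma|^2]$ agree with any quadratic form on the unit circle of $e_3^\perp$. The numbers $c,\lambda$ are bounded in terms of the form.

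\emph{Step 2: the domains.} Fix $\delta>0$. By the theorems of Lebesgue and Vitali there are finitely many disjoint surface balls $O_j$, with centres $x_j$ and radii less than $\delta$, such that they cover $\G$ up to measure $\delta$ and the mean over $O_j$ of $|n-n(x_j)|^2+|M_0-M_0(x_j)|^2$ is at most $\delta^2$. For each $j$ take $e_3=n(x_j)$, and choose $Y$ so that
\begin{equation}\label{match}
c-[|\Sigma|^2]=M_0(x_j)e\cdot e\quad\text{for all unit }e\perp e_3 .
\end{equation}
Put $Z(z)=(z\cdot e_1)e_1+(z\cdot e_2)e_2+\nu(x_j)s(z)e_3$. By \eqref{jac},
\begin{equation}\label{DZ}
|\D Z(\Lambda(x,s))-I|\le C(|n(x)-e_3|+\delta+|s|)\quad\text{for }x\in O_j .
\end{equation}
As $\eps$ is small, the contraction principle shows that the condition $Z(\Lambda(x,s))/t\in Y$ reads $s<\rho_{j,t}(x)$. Here $\rho_{j,t}$ is $C\eps$-Lipschitz and $|\rho_{j,t}|\le Rt$, with $R$ independent of $\delta$.

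Choose Lipschitz functions $\varphi_j,\chi_j:\G\to[0,1]$ with compact support in $O_j$. We require that $\chi_j=1$ near the support of $\varphi_j$, and that $\varphi_j=1$ on $O_j$ outside a set of measure $\delta^2\sigma(O_j)$. Let $\oo_k=\oo[\sum_j\chi_j\rho_{j,t_k}]$. Lemma \ref{lem:graph} applies for large $k$. A subsequence converges, and by Theorem \ref{thm:local} its displacement $(h,M)$ consists of a function and a matrix field. Both are bounded independently of $\delta$.

\emph{Step 3: computation of $M$.} We use oscillating test functions. Fix $j$ and a unit vector $e\perp e_3$, and put $\kappa=\delta\sigma(O_j)^{1/2}$. Since $\gamma$ has dense range, there is $F$ whose shear satisfies $\|a-\varphi_je\|_\G\le C\kappa$. Write $G_k\simeq G_k'$ if $\limsup t^{-1/2}\|G_k-G_k'\|\le C\kappa$, with $C$ independent of $j$ and $\delta$.

Let $\varphi$ be $\varphi_j\circ P$ times a fixed cutoff in $s$ that equals $1$ near $\G$. With $r=Rt$ set
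\[
w_k=\eta_ru+\varphi\,\big(tW(Z/t)-\nu(x_j)\,s\,\eta_r\,e\big)\in H^1_0(\oo_k)^N .
\]
By \eqref{cell}, on the support of $\varphi$ the last parenthesis is $O(t)$. Its gradient there is
\[
\big(\Sigma(Z/t)+(1_{\oo_k}-\vartheta(s/r))\,e\otimes e_3\big)\D Z .
\]
So \eqref{Theta} and \eqref{DZ} give $\D w_k\simeq1_{\oo_k}\tilde A+\varphi\Sigma(Z/t)$. The right side is trace free and $\beta(\oo_k)\le C$. We may therefore correct $w_k$ to an element of $\V(\oo_k)$ without changing this relation. Then $z_k=u_k-w_k\in\V(\oo_k)$ satisfies
\begin{equation}\label{zk}
\D z_k\simeq\Sigma_k-\varphi\Sigma(Z/t),\qquad\|\D z_k\|=O(t^{1/2}).
\end{equation}

By Piola's identity, the rows of $G_k=(\Sigma-\Pi I)(Z/t)\cof\D Z$ are divergence free in $\oo_k$ near the support of $\varphi$. Hence
\[
\int\varphi\,G_k:\D z_k=-\int G_k:(z_k\otimes\nabla\varphi)=O(t^{3/2}),
\]
by \eqref{cell} and the bound $\|z_k(\Lambda(\cdot,s))\|_\G\le C\|\D z_k\|$. Moreover $\varphi G_k\simeq\varphi(\Sigma-\Pi I)(Z/t)$ and $I:\D z_k=0$. Multiplying \eqref{zk} by $\D z_k$ and using \eqref{orth}, we get $\|\D z_k\|^2\le C\kappa t^{1/2}\|\D z_k\|+o(t)$. Thus
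\begin{equation}\label{twoscale}
\Sigma_k\simeq\varphi\Sigma(Z/t).
\end{equation}

On the set where $n\ne\pm e_1$, the image of $\sigma$ under $x\mapsto x\cdot e_1$ is absolutely continuous, by the coarea formula. On that set the Riemann--Lebesgue lemma allows us to average over the phase $x\cdot e_1/t$. The rest of $O_j$ has measure at most $\delta^2\sigma(O_j)$. Integrating along fibres, we obtain
\[
t^{-1}\|\varphi\Sigma(Z/t)\|^2=\sigma(O_j)\big([|\Sigma|^2]+O(\delta)\big)+o(1),\qquad\int_{O_j}h\dsg=\sigma(O_j)\big(c+O(\delta)\big).
\]
By \eqref{defect}, \eqref{twoscale} and \eqref{match}, the mean of $Me\cdot e$ over $O_j$ is $M_0(x_j)e\cdot e+O(\delta)$. The mean of $|Me_3|$ is $O(\delta)$, because $Mn=0$. So the means of $M$ and $M_0$ over each $O_j$ differ by $O(\delta)$, and $M\to M_0$ weakly-$*$ as $\delta\to0$.

The constants in \eqref{pert} and Lemma \ref{lem:graph} do not depend on $\delta$, and the weak operator topology is metrizable on bounded sets. A diagonal sequence completes the proof.
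\end{proof}

\begin{rem}\rm
Theorem \ref{thm:realize} gives a stronger optimality condition. Suppose that $y_d=g$ on $\G$, that $y$ is nondegenerate, and that $\oo$ minimizes $J_1$ among the Lipschitz domains lying between $\oo[-r]$ and $\oo[r]$, for some $r>0$. The classical gradient gives $a\cdot b_1=0$. Formula \eqref{dJ1} gives $\langle Ma,b_1\rangle\ge0$ for every symmetric field $M$. Hence $a\otimes b_1+b_1\otimes a=0$, that is, $|a||b_1|=0$ a.e.\ on $\G$.
\end{rem}

\subsection{A cusp}
The last example is modelled on the energy released at the tip of an advancing crack.

\begin{theorem}\label{thm:cusp}
For each $\delta\in(0,1)$ there is a bounded planar domain of class $C^{0,1/(1+\delta)}$, Lipschitz except at one point, on which \eqref{classical} fails. The data and $V$ are smooth, the state is unique and nondegenerate, and the integral in \eqref{classical} converges absolutely.
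\end{theorem}
\begin{proof}
For small $\eps>0$ let
\[
\omega_0=(-4,4)^2\setminus\{x_1\le0,\ |x_2|\le\eps|x_1|^{1+\delta}\}.
\]
Let $V=\chi(x_1)\chi(x_2)e_1$, where $0\le\chi\in C_c^\infty(-4,4)$ and $\chi=1$ on $[-3,3]$, and let $T_\tau$ be its flow. The domains $\omega_\tau=T_\tau\omega_0$ decrease with $\tau$. For $0\le\tau\le1$ they have the stated regularity, with a cusp at $(\tau,0)$. On the two sides of the cusp,
\begin{equation}\label{Vn}
|V\cdot n|\le C\eps(\tau-x_1)^\delta ,
\end{equation}
and $V$ vanishes near the rest of the boundary. Constants in this proof are independent of $\eps$ and $\tau$.

Let $w$ be smooth, divergence free and supported in the disc of radius $1/4$ about $(1/2,0)$, with $w(1/2,0)\neq0$. Take $g=0$, $y_d=w$ and $f=-\alpha\Delta w+\D w\,w$. For a fixed large $\alpha$, the states in all the $\omega_\tau$ are unique and nondegenerate, and the states and adjoint states are bounded in $H^1$. In $\omega_0$ the state is $w$, so $J_1(\omega_0)=0$. In $\omega_1$ it vanishes on $[0,1]\times\{0\}$. The trace inequality on that segment gives $\|y-w\|_{L^2}\|y-w\|_{H^1}\ge c>0$, with norms over the square. Hence $J_1(\omega_1)\ge c'>0$ for small $\eps$.

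We next bound the wall shears. Both the state and the adjoint state have the form $u=S_{\omega_\tau}F$, with $F$ bounded in $L^q$ for every $q<2$. The Piola transform $u^t=((\det\D T_t)^{-1}\D T_t\,u)\circ T_t^{-1}$ belongs to $\V(\omega_{\tau+t})\subset\V(\omega_\tau)$. It is bounded in $H^1$ and satisfies $\|u^t-u\|\le Ct$ and $\|\D u^t\|^2\le\|\D u\|^2+Ct$. By interpolation, for every $\mu<1$,
\[
\|\D(u^t-u)\|^2=\|\D u^t\|^2-\|\D u\|^2-2\int F\cdot(u^t-u)\le C_\mu t^\mu .
\]
On $(-2,2)^2$ we have $u^t=u(\cdot-te_1)$ for $0<t<1$. So the function $x_1\mapsto\|\D u(x_1,\cdot)\|_{L^2(-2,2)}$ is bounded in $H^\lambda(-2,2)$ for every $\lambda<1/2$, and hence in every $L^q$ with $q<\infty$. By H\"older's inequality,
\[
\int_{B((\tau,0),r)}|\D u|^2\le C_\mu r^\mu\qquad\text{for every }\mu<1 .
\]
After rescaling by $r$, the two boundary arcs on which $r<\tau-x_1<2r$ are uniformly smooth. Apply the local $W^{2,4/3}$ estimate for the Stokes system \cite{galdi} and the trace theorem on each side separately. The integral of $|\D u|^2$ over these arcs is then at most
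\[
C\Big(r^{-1}\int_{B((\tau,0),4r)}|\D u|^2+\|F\|_{4/3}^2\Big)\le C_\mu r^{\mu-1}.
\]
Take $\mu>1-\delta$ and sum over dyadic $r$, using \eqref{Vn}. We find that the integral in \eqref{classical} converges absolutely and is $O(\eps)$, uniformly for $\tau\in[0,1]$.

If \eqref{classical} held on every $\omega_\tau$ for both $V$ and $-V$, the mean value theorem would give $c'\le J_1(\omega_1)-J_1(\omega_0)\le C\eps$. This is false for small $\eps$.
\end{proof}

Two questions remain. We have not treated degenerate states, for which the adjoint system may have no solution. We also do not know whether the condition $t_k\beta(\oo_k)\to0$ can be removed from Theorem \ref{thm:local}. It is not needed in Theorems \ref{thm:compact}--\ref{thm:cost} or in Theorem \ref{thm:flat}.

\end{document}
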